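# Universal Approximation of Trajectories Using Three Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Banks of oscillators can approximate any trajectory when the number of oscillators is allowed to grow. We ask whether it has to grow. For free-running high-gain oscillators whose outputs gate one another and drive one linear unit, we show that three are universal and two are not. The price is paid in frequency. To reach error $\epsilon$ on all Lipschitz trajectories, three oscillators need frequencies that are doubly exponential in a power of $1/\epsilon$. A fourth oscillator removes one exponential, and no fixed number removes the other. We close with some open questions.

## 1 INTRODUCTION: HOW MANY OSCILLATORS?

Baldi and Hornik [1] proposed to synthesize trajectories from simple oscillators, either by adding them or by letting high-gain oscillators gate the outputs of others. Both schemes are universal, and in both a better approximation is obtained by recruiting more oscillators. A high-gain oscillator, however, carries infinitely many harmonics, and gating makes the harmonics of different oscillators beat against one another. Here we ask whether the beats of a *fixed* number of oscillators can trace every trajectory, and how fast the oscillators must then be.

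We model a high-gain oscillator by a square wave

$$s_i(t)=s(\lambda_it+\phi_i),\qquad s(x)=(-1)^{\lfloor x\rfloor},$$

and call its switching rate $\lambda_i>0$ its frequency. One threshold neuron with delayed self-inhibition produces such a wave. A network consists of $d$ oscillators, an arbitrary *gate* $F:\{-1,1\}^d\to\mathbb R$, and a visible linear unit with output

$$u(t)=\int_0^tF\big(s_1(y),\dots,s_d(y)\big)\,dy,\qquad 0\le t\le1. \tag{1}$$

Every gate is a multilinear polynomial. For instance, if $s_1$ switches between a signal and its negative, as in Eq. 2 of [1], it multiplies that signal by $s_1$. Three layers with one oscillator each then give the gate $w\,s_1s_2s_3$.

Targets belong to the space $C_0$ of continuous functions on $[0,1]$ vanishing at $0$, with the uniform norm. Omitting the leak in Eq. 1 is harmless. A unit obeying $v'=-v/\tau+F$, $v(0)=0$, satisfies $u=v+\tau^{-1}\int_0^tv$. This relation is an isomorphism for both the uniform and the Lipschitz norm, so a fixed leak only changes errors by a constant factor.

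## 2 THREE RELATED APPROACHES

### 2.1 GROWING BANKS

The theorems of [1], and the later universality theorem for forced neural oscillators [11], let the network grow with the accuracy. For sinusoids this is unavoidable, since sums of boundedly many sinusoids are not dense [16]. A multilinear gate applied to $d$ sinusoids produces only such sums.

### 2.2 UNIVERSAL FORMULAS

Universal expressions of fixed size are known. Boshernitzan [4] obtained one by sampling the chirp $\cos(e^t)$ with narrow periodic pulses and integrating. We borrow from him the idea of sampling a rich signal along an arithmetic progression. There are also universal feed-forward networks of fixed size [12, 15], and their optimal neuron count and bit complexity have recently been determined [5]. For Lipschitz functions of one variable they need $\Theta(1/\epsilon)$ bits, as metric entropy predicts.

These constructions take $t$ as an input. They either use a specially designed activation, or apply an oscillating or digit-extracting function to a nonlinear function of $t$. In Eq. 1, each oscillator runs at constant speed and the gate sees only $d$ bits. We shall see that for $d=3$ the true cost is exponentially larger than entropy predicts.

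### 2.3 LINEAR FLOWS ON TORI

Eq. 1 is an ergodic integral of a step function along a linear flow on a torus. The size of such integrals has been studied for typical and for algebraic directions, where they stay close to linear functions [3, 7, 9]. We are concerned with their shape in exceptional directions. The closest technique is that of Conze, Isola and Le Borgne [6], who approximate ergodic sums over rotations with large partial quotients by lacunary series in order to prove limit theorems. Lemma 1 below is a uniform approximation of this kind, proved by the classical block argument of Ostrowski and Denjoy–Koksma.

## 3 UNIVERSAL APPROXIMATION AND ITS COST

Let $\mathcal L$ be the set of 1-Lipschitz functions in $C_0$.

**Theorem 1** *For every $\epsilon>0$ there exist $w,\lambda_1,\lambda_2,\lambda_3$ such that every $f\in\mathcal L$ is within $\epsilon$ of*

$$w\int_0^t s(\lambda_1y+\phi_1)\,s(\lambda_2y+\phi_2)\,s(\lambda_3y+\phi_3)\,dy$$

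*for suitable phases. In particular, functions of this form are dense in $C_0$.*

Only the phases depend on $f$, and a change of phase is a delay shorter than one period. Hence several visible units, reading the same three oscillators through different delays, can trace any curve starting at the origin, such as the double figure eight of [1]. The number three cannot be lowered, and the third-order gate is needed as well.

**Theorem 2** *For each fixed $d$, the outputs of networks whose gate has degree at most two are nowhere dense in $C_0$. In particular, this holds for all networks with two oscillators.*

To measure the cost, let $\Omega_d(\epsilon)$ be the infimum of the numbers $\Omega$ such that every $f\in\mathcal L$ is within $\epsilon$ of the output of some network with $d$ oscillators and frequencies at most $\Omega$. All parameters may depend on $f$, and there is no bound on the gate or on the precision.

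**Theorem 3** *There are absolute constants $c,C>0$ such that, for all small $\epsilon$,*

$$\exp\exp(\epsilon^{-1/5})\le\Omega_3(\epsilon)\le\exp\exp(C/\epsilon).$$

*For each $d\ge4$ and all $\epsilon<\epsilon_0(d)$,*

$$\exp\Big(\frac{c}{d\epsilon}\Big)\le\Omega_d(\epsilon)\le\exp\Big(\frac C\epsilon\log\frac1\epsilon\Big).$$

In the proofs, $c$, $C$ and all implied constants are absolute. We put $E_0=s$ and let $E_{r+1}$ be the primitive of $E_r$ with mean zero, so that $E_1$ is a triangle wave. Then $|E_r|\le1$, $E_r(x+1)=-E_r(x)$, and $E_r$ has Fourier series $2\sum_{k\text{ odd}}(\pi\mathrm ik)^{-r-1}e^{\pi\mathrm ikx}$. Consequently

$$\sum_{m=0}^{q-1}E_r(x+2m/q)=\begin{cases}q^{-r}E_r(qx),&q\text{ odd},\\0,&q\text{ even}.\end{cases} \tag{2}$$

## 4 CONSTRUCTION OF THE NETWORKS

All oscillators but one are used to create many beats, of almost equal amplitudes and very different frequencies. The last oscillator aliases these beats to a common slow frequency, with phases that can be chosen freely. We treat three oscillators ($r=1$) and four oscillators ($r=0$) together.

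### 4.1 CREATING THE BEATS

Fix $r\in\{0,1\}$, an integer $M\ge1$, an even integer $N\ge\max(M,4)$, and $B=N^2$. Define the continued fraction $\alpha/2=[0;a_1,a_2,\dots]$, with convergents $p_j/q_j$ and $q_0=1$, by

$$a_1=B+1,\qquad a_{j+1}=Bq_j^r\quad(j\ge1).$$

All $q_j$ are odd. The number $\nu_j=q_j\alpha-2p_j$ has sign $(-1)^j$ and satisfies $q_{j+1}<2/|\nu_j|<q_{j+1}+q_j$. Therefore

$$\frac B2<\frac1{q_j^{r+1}|\nu_j|}<\frac B2+1. \tag{3}$$

**Lemma 1** *For $0\le n\le6Nq_M$,*

$$\sum_{m=0}^{n-1}E_r(m\alpha)=\frac B2\sum_{j=0}^{M-1}E_{r+1}(\nu_jn+j)+\mathrm{const}+O(MN).$$

*Proof.* Put $\Phi_j(y)=E_{r+1}(q_jy)/(q_j^{r+1}\nu_j)$ and $\Phi=\sum_{j<M}\Phi_j$. Consider a block of $bq_j\le q_{j+1}$ steps of the rotation by $\alpha$, starting at $y$, where $j<M$. Modulo 2, its points are

$$y+2mp_j/q_j+(l+m/q_j)\nu_j,\qquad0\le m<q_j,\quad0\le l<b.$$

For fixed $m$, the sum of $E_r$ over these points differs from $\int_0^bE_r(y+2mp_j/q_j+x\nu_j)\,dx$ by at most the variation of $E_r$ on an arc of length $b|\nu_j|<2/q_j$. These arcs are disjoint, so the errors total at most 4. By Eq. 2, the integrals add up to $\Phi_j(y+bq_j\alpha)-\Phi_j(y)$.

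Every other $\Phi_i$ changes by at most 2 across the block. For $i<j$, its Lipschitz constant is at most $1/|\nu_i|<q_j$, and the net displacement modulo 2 is less than $2/q_j$. For $i>j$, each step changes it by at most $1/q_i$, and there are at most $q_i$ steps. Thus the sum over a block equals the increment of $\Phi$, up to $O(M)$.

The greedy algorithm splits $n$ steps into $O(N+M)=O(N)$ blocks. The whole sum is therefore $\Phi(n\alpha)-\Phi(0)+O(MN)$, and Eq. 3 finishes the proof. ∎

To realize these sums with oscillators, take

$$H(x)=\begin{cases}-\dfrac{1+\alpha}2\,s(x)\,s\big((1+\alpha)x\big),&r=1,\\[2mm] \dfrac{1-s(x)s(x-\eta)}{2\eta}\,s(\alpha x),&r=0.\end{cases}$$

For $r=1$, direct integration gives $\int_m^{m+1}H=\frac12\big(E_1(m\alpha)+E_1((m+1)\alpha)\big)$. For $r=0$, the first factor is $1/\eta$ on each $[m,m+\eta)$ and zero elsewhere. If $\eta>0$ is small enough, then $\int_m^{m+1}H=E_0(m\alpha)$ for $0\le m\le6Nq_M$. In both cases $\int_m^{m+1}|H|\le1$ and $B|\nu_j|\le2$. By Lemma 1, $H$ has a primitive $G$ with

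$$G(x)=\frac B2\sum_{j<M}E_{r+1}(\nu_jx+j)+O(MN),\qquad0\le x\le6Nq_M. \tag{4}$$

### 4.2 SAMPLING THE BEATS

**Lemma 2** *There is a network with $4-r$ oscillators and frequencies at most $6Nq_M$ with the following property. For any $\theta_0,\dots,\theta_{M-1}$, its phases can be set so that, on $[0,1]$,*

$$u(t)=\int_0^tP(y)\,dy+O(M/N),\qquad P(y)=\sum_{j<M}E_{r+1}(y+\theta_j).$$

*Proof.* Any values of $\nu_0x,\dots,\nu_{M-1}x$ modulo 2 can be attained within $6/B$ by some $x\in[0,3q_M]$. Indeed, start at $0$ and, for $j=M-1,\dots,0$, increase $x$ by at most $2/|\nu_j|$ to set the $j$-th value exactly. The later increases total at most $3q_j$, so they disturb this value by at most $6q_j/q_{j+1}\le6/B$.

Choose $h$ and $x_0$ in this way, with $\nu_jh\approx1+1/N$ and $\nu_jx_0+j\approx\theta_j$. Note that $h>0$, and that $h$ does not depend on the $\theta_j$. By Eq. 4,

$$G(x_0+mh)=(-1)^m\frac B2P(m/N)+O(MN),\qquad0\le m\le N.$$

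The required network is

$$u(t)=-\frac hB\int_0^ts(Ny)\,H(x_0+Nhy)\,dy.$$

Its increment over $[m/N,(m+1)/N]$ is

$$\frac{(-1)^{m+1}}{BN}\big(G(x_0+(m+1)h)-G(x_0+mh)\big)=\frac{P(\frac mN)+P(\frac{m+1}N)}{2N}+O(M/N^2).$$

Since $P$ is $M$-Lipschitz, this is the integral of $P$ over the same interval, up to $O(M/N^2)$. Within the interval, $u$ and $\int P$ vary by $O(M/N)$, because $G=O(BM)$ and $|P|\le M$. ∎

*Proof of Theorem 1 and of the upper bounds in Theorem 3.* Let $f\in\mathcal L$ and $n\ge2$. The function $g=f-f(1)/2$ extends to a 1-Lipschitz function with $g(t+1)=-g(t)$. Its piecewise linear interpolant at the points $i/n$ equals $\sum_{0\le i<n}c_iE_1(t-i/n)$, where $2c_i$ is the jump of its slope at $i/n$. Thus $|c_i|\le1$. Averaging over windows of length $1/n$ turns $E_1(t)$ into $n(E_2(t+1/n)-E_2(t))$. So for either value of $r$ we can write

$$g(t)=\sum_{0\le i<n}c_iE_{r+1}(t-i/n)+O(1/n),\qquad|c_i|\le2n.$$

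Put $A=n^4$, $M=2n$ and $N=2n^6$. Apply Lemma 2 with the $2n$ values $c_i/A-i/n$ and $1-i/n$ as the $\theta_j$, and multiply the gate by $A$. The $i$-th pair contributes

$$A\int_0^t\Big(E_{r+1}\big(y-\tfrac in+\tfrac{c_i}A\big)-E_{r+1}\big(y-\tfrac in\big)\Big)dy=c_i\Big(E_{r+1}\big(t-\tfrac in\big)-E_{r+1}\big(-\tfrac in\big)\Big)+O(c_i^2/A).$$

Since $AM/N=1/n$, the output is $g(t)-g(0)+O(1/n)=f(t)+O(1/n)$. Take $n=\lceil C/\epsilon\rceil$. For $r=1$ the gate is a multiple of $s_1s_2s_3$, and only $x_0$ depends on $f$. Density follows because multiples of functions in $\mathcal L$ are dense in $C_0$.

Finally, $q_{j+1}\le(B+1)q_j^{r+1}$. Hence $q_M\le(B+1)^{2^M}$ for three oscillators and $q_M\le(B+1)^M$ for four. The gate can ignore any further oscillators. ∎

## 5 LOWER BOUNDS

We use Warren's bound [14], in the form that allows zero signs [13]: $S$ real polynomials of degree at most $D$ in $v$ variables take at most $(CSD)^v$ sign vectors in $\{-,0,+\}^S$. For $\sigma\in\{-1,1\}^n$, let $f_\sigma$ be the continuous zigzag on $[0,n]$ with $f_\sigma(0)=0$ and slope $\sigma_i$ on $[i-1,i]$.

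### 5.1 ANY FIXED NUMBER OF OSCILLATORS

Let $n=\lfloor1/(3\epsilon)\rfloor$. An output within $\epsilon$ of $f_\sigma(nt)/n$ has increments of signs $\sigma_i$ on the grid of mesh $1/n$.

If the frequencies are at most $\Omega$, the relevant switching times of oscillator $k$ have the form $a_k+jb_k$ with $0\le j\le\Omega+1$. Its initial sign can be absorbed into $F$. By Warren's bound, the switching times and grid points have at most $(Cdn(\Omega+2))^{4d}$ orderings. For a fixed ordering, the increments are quadratic polynomials in the $a_k,b_k$ and the $2^d$ values of $F$. So approximating all zigzags requires

$$2^n\le(Cdn(\Omega+2))^{4d}(Cn)^{2d+2^d}.$$

This proves the lower bound for $d\ge4$ in Theorem 3.

### 5.2 TWO OSCILLATORS

We now need a count that does not depend on the frequencies. A *pulse train* is a measure

$$\mu=w\sum_{j\in\mathbb Z}g(j\alpha+\beta)\,\delta_{t_0+j/N},\qquad g\in\{\lfloor\cdot\rfloor,E_0,E_1,E_2,E_3\},$$

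with arbitrary real parameters and $N>0$. A distribution $V$ has *complexity at most $m$* on an open interval if $V^{(4)}$ is there a sum of $m$ pulse trains, each differentiated between zero and four times.

Let $\Delta_h$ be the centered fourth difference with step $h$. Let $\psi_h$ be the density of a sum of four independent uniform variables on $[-h/2,h/2]$, so that $\psi_h^{(4)}=h^{-4}\Delta_h\delta_0$. Put $\psi=\psi_{1/8}$.

**Lemma 3** *If $n\ge Cm(m+\log n)$, there is a $\sigma\in\{-1,1\}^n$ such that no $V$ of complexity at most $m$ on $(0,n)$ satisfies*

$$\sigma_i\,(V*\psi)(t)>0\quad\text{whenever }|t-(i-\tfrac12)|\le\tfrac18,\ 1\le i\le n. \tag{5}$$

The idea is to average each train over an almost period, which cancels all but a few of its pulses exactly. Almost periods are used in a similar spirit in Gordon's lemma [8].

*Proof.* We count the $\sigma$ for which such a $V$ exists. Call a train slow if $N\le16m$, and fast otherwise.

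In a slow train, after shifting the index, only $0\le j\le16mn+1$ matters. Reduce $\alpha$ and $\beta$ modulo 2. For $g=\lfloor\cdot\rfloor$ this splits off an affine function of $j$, whose coefficients we treat as two more real parameters. The positions of the pulses are then linear in $t_0$ and $1/N$. Their weights are piecewise polynomials of bounded degree in $O(1)$ parameters, with pieces cut out by $O(m^2n^2)$ hyperplanes.

For a fast train, put $Q=\lfloor N/(16m)\rfloor$. Choose $1\le q\le Q$ to minimize $\theta=\operatorname{dist}(q\alpha,2\mathbb Z)$, and put $h=q/N$. The $j$-th weight of $\Delta_h\mu$ is $w\,\Delta_\theta g(j\alpha+\beta)$, which vanishes if $\theta=0$. Otherwise, since $g$ is a spline of some degree $r\le3$ with knots at the integers, this weight equals

$$w'\sum_{p\in\mathbb Z}(\pm1)^p\,\gamma_r\Big(\frac{j\alpha+\beta-p}\theta\Big),\qquad\gamma_r=\Delta_1x_+^r.$$

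Here $x_+^0$ is the indicator of $x\ge0$, and $\gamma_r$ is supported in $[-2,2]$. So only the integer points $(j,p)$ in the parallelogram

$$0\le t_0+j/N\le n,\qquad|j\alpha+\beta-p|\le2\theta$$

matter. For $Q$ consecutive $j$, and $p$ of fixed parity, the numbers $j\alpha+\beta-p$ are $\theta$-separated. Hence the parallelogram contains $O(mn)$ integer points.

In a suitable affine basis of $\mathbb Z^2$, these points have coordinates $O(mn)$ (compare [10]). This is clear if they are collinear. If not, three of them span a triangle of area $1/2$, which we take as $0,e_1,e_2$. Their convex hull has area $O(mn)$ by Pick's theorem, and a point $(a,b)$ in it gives triangles of areas $|a|/2$ and $|b|/2$. Thus, on $(0,n)$,

$$\Delta_h\mu=w''\sum_{|a|,|b|\le Cmn}(\pm1)^a(\pm1)^b\,\gamma_r(\xi_0+a\xi_1+b\xi_2)\,\delta_{\tau_0+a\tau_1+b\tau_2}, \tag{6}$$

an expression with seven real parameters.

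Let $Y$ be the convolution of $V*\psi$ with the kernels $\psi_h$ of all $m'\le m$ fast trains. These kernels have total radius at most $1/8$, so Eq. 5 implies that $Y(i-\frac12)$ has sign $\sigma_i$. On $(3/8,n-3/8)$, the derivative $Y^{(4m'+8)}$ is a constant multiple of $\Delta_{1/8}(\prod_h\Delta_h)V^{(4)}$. For each fast train, apply its own difference first and use Eq. 6. Expand the remaining differences, absorb the constant multiple into the weights, and integrate.

We find that $Y$ is a polynomial of degree $O(m)$ plus $O(5^mm^3n^2)$ truncated powers of degree $O(m)$. Their knots are affine in the parameters and the steps $h$, and their coefficients are the piecewise polynomials described above. In all there are $O(m)$ real parameters and $C^m$ discrete choices.

For each discrete choice, the $n$ values $Y(i-\frac12)$ are polynomials of degree $O(m)$ on every face of an arrangement of $5^m(mn)^{O(1)}$ hyperplanes. Apply Warren's bound first to the hyperplanes and then on each face. It gives at most $\exp(O(m(m+\log n)))<2^n$ sign vectors. ∎

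*Proof of Theorem 2.* By an arbitrarily small change of phases, and hence of $u$, we may assume that no two oscillators switch simultaneously. Then $s_i'$ is a pulse train and $(s_is_k)'$ is a sum of two, because $(-1)^js(j\alpha+\beta)=s(j(\alpha+1)+\beta)$. So $u'$ has complexity at most $d^2$.

Take $\sigma$ from Lemma 3 with $m=d^2$. If $u$ is within $\delta$ of $f_\sigma+\mathrm{const}$ on $[0,n]$, then $|u'*\psi-\sigma_i|\le\delta\|\psi'\|_1$ at the points in Eq. 5. Hence $\delta\ge1/\|\psi'\|_1$.

Complexity is invariant under affine changes of time and under scaling. Thus a function containing a scaled and shifted copy of $f_\sigma$ is not a limit of outputs. Such functions are dense in $C_0$. ∎

### 5.3 THREE OSCILLATORS

We show that, after smoothing, three oscillators behave like a sum of only $O((\log\log\Omega)^2)$ pairs. The reason is that their significant resonances lie in $O(\log\log\Omega)$ planes.

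**Lemma 4** *Let $\Omega\ge T\ge16$, $0<N\le\Omega$, and*

$$W=\sum_js(j\alpha+a)\,E_1(j\beta+b)\,\delta_{t_0+j/N}.$$

*There is a $V$ of complexity $O((\log\log\Omega)^2)$ on $(0,T)$ such that $|(W-V)*\psi|\le C\log T$ on $(1/4,T-1/4)$.*

*Proof.* If $N<1$, take $V=0$. Assume $N\ge1$.

*Step 1: removing the jumps.* After shifting the index, only $0\le j\le N'=\lceil NT\rceil$ matters. Put $p_j=\lfloor j\alpha+a\rfloor$. The numbers $\alpha'$ satisfying $|(j-j')\alpha'-(p_j-p_{j'})|<1$ for all such $j,j'$ form an open interval containing $\alpha$. Its endpoints have denominators at most $N'$, so it contains their mediant, with denominator $q\le2N'$.

Replace $\alpha$ by this mediant. The numbers $j\alpha-p_j$ now differ by at most $1-1/q$. We can therefore change $a$ so that $j\alpha+a\in[p_j+\eta,p_j+1-\eta]$, where $\eta=1/(4N')$. Without changing $W$ on $(0,T)$, we may then replace $s$ by

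$$\tilde s(x)=\big(E_1(x+\eta)-E_1(x-\eta)\big)/(2\eta).$$

Let $c_k$ and $d_l$ be the Fourier coefficients of $\tilde s$ and $E_1$. Poisson summation gives

$$W=N\sum_{k,l\text{ odd}}\ \sum_{p\in\mathbb Z}c_kd_l\,e^{\pi\mathrm i(ka+lb+z(t-t_0))},\qquad z=N(k\alpha+l\beta+2p). \tag{7}$$

The Fourier transform of $\psi$ is $O((1+|z|)^{-4})$. After convolution with $\psi$, the term $(k,l,p)$ is thus bounded by

$$\frac{CN}{|k|\rho^2}\min\Big(1,\frac{NT}{|k|}\Big),\qquad\rho=2|l|(1+|z|)^2. \tag{8}$$

*Step 2: covering the resonances by planes.* Put $L_i=2^{(5/4)^i}$ for $i\ge0$. Layer $i$ consists of the terms with $L_i\le\rho<L_{i+1}$. For $K=1,2,4,\dots$, consider the box in $(k,l,p)$-space defined by

$$|k|\le K,\qquad|l|\le L_{i+1},\qquad|z|\le L_{i+1}^{1/2}.$$

Its volume is $4KL_i^{15/8}/N$. Call it *full* if its integer points span $\mathbb R^3$. Let $P_i$ be the span of the integer points of those boxes that are not full. The boxes are nested, so $\dim P_i\le2$.

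Blichfeldt's inequality [2] states that a convex body in $\mathbb R^3$ containing four affinely independent integer points contains at most $6\,\mathrm{vol}+3$ integer points. Thus a full box has volume at least $1/6$, which forces $K\ge cN/L_i^2$, and it contains $O(KL_i^{15/8}/N)$ integer points.

If a term of layer $i$ lies outside $P_i$ and has $K/2<|k|\le K$, then the box with this $K$ is full. By Eq. 8, all such terms contribute at most

$$CL_i^{-1/8}\sum_{K\ge cN/L_i^2}\min(1,NT/K)\le CL_i^{-1/8}\log(TL_i).$$

The sum over $i$ is $O(\log T)$.

Choose $J=O(\log\log\Omega)$ with $L_J\ge\Omega^4$. Since $N\ge1$, we have $\sum_{l,p}\rho^{-3/2}\le C$ for every $k$. So the layers $i\ge J$ contribute at most $CN\log(NT)L_J^{-1/2}=O(1)$ in all.

Let $V$ be the part of Eq. 7 indexed by $P_0\cup\dots\cup P_{J-1}$. We have proved the required error bound. Away from the origin, the indicator of this union is an integer combination of the indicators of at most $J^2$ rational planes and lines, namely the $P_i$ and their pairwise intersections. It remains to show that each such subspace $P$ contributes bounded complexity.

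*Step 3: the sum over one subspace.* Translate time so that $t_0=0$. By the definition of $\tilde s$, it suffices to treat the two series

$$\sum_{(k,l,p)\in P\cap\mathbb Z^3,\ k,l\text{ odd}}k^{-2}l^{-2}e^{\pi\mathrm i(ka'+lb+zt)},\qquad a'=a\pm\eta. \tag{9}$$

Let $\Gamma$ be the projection of $P\cap\mathbb Z^3$ to the $(k,l)$-plane. Suppose first that $\Gamma$ is cyclic and the sum is nonempty, so that it runs over the odd multiples of a generator. If $P$ is a line, Eq. 9 is a multiple of $E_3$ at an affine function of $t$, and its fourth derivative is a pulse train. If $P$ is a plane, it contains the $p$-axis, and Poisson summation shows that Eq. 9 is itself a pulse train with $g=E_3$.

Otherwise $\Gamma$ has rank two, and $z=\xi k+\zeta l$ on $P$ for some real $\xi,\zeta$. Let $\Gamma^*$ be the lattice of all $(x,y)$ with $kx+ly\in2\mathbb Z$ on $\Gamma$. By orthogonality of characters, Eq. 9 is a constant multiple of

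$$\sum_{(x,y)\in\Gamma^*/2\mathbb Z^2}f_xg_y,\qquad f_x(t)=E_1(\xi t+a'+x),\quad g_y(t)=E_1(\zeta t+b+y).$$

The subspaces do not depend on $a,b$, and after Step 1 the function $W*\psi$ depends continuously on $a,b$. After an arbitrarily small change of $a,b$, we may therefore assume that $f_x$ and $g_y$ never have a common knot. Leibniz's rule then gives

$$(f_xg_y)'''=(f_x''g_y+f_xg_y'')'+2f_x''g_y'+2f_x'g_y''.$$

The lattice $\Gamma^*$ has a basis $(x_1,y_1),(0,2/q)$ with $q$ a positive integer. The sums of $f_x''g_y$ and of $f_x''g_y'$ vanish if $\xi=0$. Otherwise they consist of pulses at the times $t$ with $\xi t+a'+jx_1=e$, where $j\in\mathbb Z$ and $e\in\{0,1\}$. For each $e$, the weights are proportional to

$$\sum_{m=0}^{q-1}E_r(\zeta t+b+jy_1+2m/q),$$

with $r=1$ and $r=0$ respectively. Here $t$ is affine in $j$, so by Eq. 2 each sum consists of two pulse trains. The other two terms are symmetric. Hence Eq. 9 has complexity at most 8. ∎

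*Proof of the lower bound for $d=3$.* Let $\epsilon$ be small, and suppose that $\Omega_3(\epsilon)<\Omega=\exp\exp(\epsilon^{-1/5})$. Put $m=\lceil C\epsilon^{-2/5}\rceil$, with $C$ large, and $n=\lceil\epsilon^{-9/10}\rceil$. Lemma 3 applies and provides a $\sigma$.

Let $\kappa$ be a large absolute integer and $T=2\kappa n$. Let the continuous target $f$ vanish on $[0,T/2]$ and then run through $\kappa$ successive copies of $f_\sigma$. Rescaling gives a network with frequencies $\lambda_1\le\lambda_2\le\lambda_3\le\Omega$ and $|u-f|\le2T\epsilon$ on $[0,T]$. As before, we may assume that there are no simultaneous switchings. Note that

$$|(u'-f')*\psi|\le CT\epsilon,\qquad T\epsilon\log T\to0\quad\text{as }\epsilon\to0. \tag{10}$$

The point $x(t)=\lambda t+\phi$ moves on the torus $(\mathbb R/2\mathbb Z)^3$. This torus consists of eight unit cubes, on each of which the gate is constant. Call the concentric cube of side $1/2$ the *core* of a cube.

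*Case 1: all eight cores are visited during $[T/8,3T/8]$.* Then $\lambda_3T\ge2$, and $x$ stays in each cube for an interval of length $1/(4\lambda_3)$ inside $[0,T/2]$. There $|u|\le2T\epsilon$, so $|F|\le16\lambda_3T\epsilon$. The coefficient of $s_1s_2s_3$ in $F$ obeys the same bound. With $e_3=E_1(\lambda_3t+\phi_3)$,

$$\lambda_3\,s_1s_2s_3=(s_1s_2e_3)'-s_1s_2'e_3-s_1's_2e_3.$$

The first term is $O(1)$ after convolution with $\psi$, and Lemma 4 applies to the other two. The part of $F$ of degree at most two contributes complexity at most 9. So some $V$ of complexity at most $m$ satisfies $|(u'-V)*\psi|\le CT\epsilon\log T$. By Eq. 10, this $V$ satisfies Eq. 5 on a copy of $f_\sigma$, a contradiction.

*Case 2: some core is missed during $[T/8,3T/8]$.* Take a fixed smooth function of mean one supported in this core. Its time average along $x(t)$ over that interval is zero. Its Fourier series converges absolutely, and the time average of $e^{\pi\mathrm ik\cdot x(t)}$ is $O(\min(1,1/(T|k\cdot\lambda|)))$. Hence some nonzero $k\in\mathbb Z^3$ satisfies $|k|\le C$ and $T|k\cdot\lambda|\le C$.

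Now $u''$ consists of pulses at the times when the line $x(t)$ in $\mathbb R^3$ crosses a square $\Sigma+2p$. Here $p\in\mathbb Z^3$, $\Sigma$ is one of the 24 faces of the cubes, and the weight of the pulse depends only on $\Sigma$. Since $k\cdot x(t)$ varies by $O(1)$ on $[0,T]$, only $O(1)$ values of $k\cdot p$ occur.

Fix $\Sigma$ and one such value. The crossing time is an affine function of one coordinate of $p$. We can therefore choose integer coordinates $(j,j')$ on the lattice plane $k\cdot p=\mathrm{const}$ so that this time depends only on $j$. The crossings during $[0,T]$ correspond to the integer points of a convex polygon with at most six sides: four from $\Sigma$ and two from the time interval.

If the crossing time is constant, it concerns a single instant. Otherwise it has the form $t_0+j/N$. Between the abscissae of consecutive vertices, the number of integer points with abscissa $j$ is then $\lfloor\ell_+(j)\rfloor+\lfloor1-\ell_-(j)\rfloor$, where the affine functions $\ell_\pm$ describe the upper and lower edges. This gives two pulse trains.

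Thus, after $O(1)$ instants are removed from $(0,T)$, $u'$ has complexity $O(1)$ on each remaining interval. These bounds do not depend on $\kappa$. For large $\kappa$, one of the intervals contains the interior of a copy of $f_\sigma$. By Eq. 10, $V=u'$ satisfies Eq. 5 there, again a contradiction. This completes the proof of Theorem 3. ∎

## 6 CONCLUSION

Gated high-gain oscillators fall into three regimes. Two are not universal at any speed. Three are universal at doubly exponential frequencies. Four or more are universal at singly exponential frequencies, within a logarithmic factor of the best possible exponent. These frequencies are far beyond any biological or electronic range. The lower bounds thus support the use of growing modular banks in [1], although universality alone does not require them.

Several questions remain open. Theorem 3 places $\log\log\Omega_3$ between $\epsilon^{-1/5}$ and $C/\epsilon$. What is its true order? Can the factor $\log(1/\epsilon)$ be removed for four oscillators, or for some larger fixed number? Finally, our construction relies on the slow decay of the harmonics of a square wave. How does the least universal number of oscillators depend on the smoothness of their waveform?
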